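\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\liff}{\leftrightarrow}
\newcommand{\CET}{\mathit{CET}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\St}{\mathit{St}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\Low}{\mathit{Low}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Less}{\mathit{Less}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}

\title{Clark's Completion: Decidability for Tree-Like Programs and Queries,
and Complexity in Monadic Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haykazyan proved that satisfiability modulo Clark's equational theory is
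decidable in monadic languages, and left the complexity open. We extend his
theorem to the \emph{quasi-monadic} sentences of an arbitrary finite language.
This class contains all monadic sentences and admits function and predicate
symbols of any arity inside flat subformulas with one free variable. It follows
that Clark's completion semantics is decidable for programs and queries whose
terms are linked in a tree-like way. We also determine the complexity of the
monadic case. In a monadic language with at least one predicate symbol,
satisfiability is 2-NEXPTIME-complete with one unary function symbol and
3-NEXPTIME-complete with two or more. For monadic programs and queries, with the
language part of the input, the completion semantics is coNP-, PSPACE- or
EXPTIME-complete according as there are no, one, or at least two unary function
symbols.
\end{abstract}

\noindent\textbf{Keywords:} general programs, Clark's completion, term algebras,
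decidability, computational complexity

\section{Introduction}

The completion of \emph{monadic} general programs was studied by Haykazyan
\cite{hay}. He showed that one can decide whether a sentence of a finite monadic
language has a model satisfying Clark's equational theory $\CET$, and hence
whether a monadic query or its negation follows from the completion of a monadic
program. His proof interprets the models of $\CET$ in the infinite tree and
applies Rabin's theorem. It yields no elementary bound, and he left the
complexity open. It also depends on the models being forests, which fails as
soon as there is a binary function symbol.

We improve this theorem in two ways. The central result is that satisfiability
modulo $\CET$ is decidable for \emph{quasi-monadic} sentences of any finite
language (Theorem~\ref{main}). In such a sentence monadic symbols, equality and
quantifiers are used freely. Symbols of higher arity occur in subformulas with
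one free variable, which count tuples satisfying a flat condition. As a
consequence the completion semantics is decidable for \emph{tree-like} programs
and queries, a class that contains all monadic ones and puts no restriction on
arities, recursion or negation. The second improvement is the exact complexity
of both problems considered in \cite{hay}. In general, monadic satisfiability is
3-NEXPTIME-complete, while monadic programs and queries are only
EXPTIME-complete (Theorems~\ref{formulas} and~\ref{programs}).

Several decidable problems involving function symbols of higher arity are known.
The theory $\CET$ is decidable when there are no predicate symbols, see
\cite{kunen}. Set constraints with projections \cite{cp} concern unary
predicates on the Herbrand universe. Flat and one-variable clauses \cite{sv}
involve neither equality nor completion. The flat clauses of \cite{sv} are
tree-like, although one-variable clauses need not be. For the stable model
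semantics there are decidable classes with forest-shaped models, such as FDNC
\cite{es}. Our setting differs essentially from that of set constraints: over
Herbrand models, quasi-monadic satisfiability is undecidable
(Proposition~\ref{limits}).

We borrow several ideas. The flatness condition is that of the uniform
one-dimensional fragment of relational logic \cite{hk,kk}, and tuples are
counted as in the description logic DLR \cite{cgl}. Describing a model by its
finitely many exceptional elements and finitely many patterns for the others
goes back to work on two-variable logic with counting \cite{gor}. The new
difficulty is to make total functions of any arity satisfy the freeness axioms,
in particular the infinite scheme $t(x)\neq x$. In the monadic case we use
Hanf's locality argument \cite{hanf} and the methods of Ferrante and Rackoff
\cite{fr}, see also \cite{ch}. Doubly and triply exponential bounds are familiar
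from their work on successor functions with a monadic predicate.
Theorem~\ref{formulas} is the counterpart for $\CET$, whose models have any
number of components, with or without roots.

Section 2 contains the definitions. Sections 3 and 4 describe the models of
$\CET$, first in monadic and then in arbitrary languages. Decidability is proved
in Section 5 and the complexity bounds in Section 6. We close with open
questions.

\section{Preliminaries}

All languages are finite. Constants are function symbols of arity zero, and
predicate symbols have positive arity. The symbol $=$ always denotes identity
and is not counted as a predicate symbol. A language is \emph{monadic} if all
its symbols have arity at most one.

The theory $\CET$ of a language $\cL$ consists of the universal closures of the
following formulas: $f(\bar x)\neq g(\bar y)$ for distinct function symbols
$f,g$; $f(\bar x)=f(\bar y)\to\bar x=\bar y$; and $t\neq x$ whenever $x$ is a
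proper subterm of $t$. The \emph{graph} of a structure has an edge from each
$a_i$ to $f(a_1,\dots,a_n)$. Thus a structure satisfies $\CET$ if and only if
distinct pairs $(f,\bar a)$ give distinct values $f(\bar a)$ and the graph has no
directed cycle. A \emph{root} is an element without incoming edges.

A \emph{program} is a finite set of clauses $A\gets L_1,\dots,L_m$, and a
\emph{query} is the existential closure of a conjunction of literals. Here $A$ is
an atom, a literal is an atom or its negation, and equality is not used. To a
clause $p(t_1,\dots,t_n)\gets L_1,\dots,L_m$ with variables $\bar x$ we associate
the formula
\[
\beta(y_1,\dots,y_n):=\exists\bar x\,(y_1=t_1\land\dots\land y_n=t_n\land
L_1\land\dots\land L_m).
\]
The \emph{definition} of $p$ in a program $P$ is
$\forall\bar y\,(p(\bar y)\liff\bigvee\beta(\bar y))$, where the disjunction is
over the clauses of $P$ with $p$ in the head. The \emph{completion} $\comp(P)$
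consists of $\CET$ and the definitions of all predicate symbols of $\cL$
\cite{clark}. The two questions to be decided are whether $\comp(P)\models Q$ and
whether $\comp(P)\models\lnot Q$.

We now define our class of formulas. Let $\bar x=x_1,\dots,x_m$ be distinct
variables, $m\ge1$. A list $\bar y$ of variables \emph{covers} $\bar x$ if its set
of entries is exactly $\{x_1,\dots,x_m\}$; any order and repetitions are allowed.
The \emph{flat terms} over $\bar x$ are the $x_i$ and the terms $f(\bar y)$ with
$\bar y$ covering $\bar x$. The \emph{flat atoms} over $\bar x$ are the equations
$x_i=x_j$ and the atoms $p(\bar y)$ with $\bar y$ covering $\bar x$.
\emph{Quasi-monadic} formulas are generated by three rules.
\begin{itemize}
\item An atom or equation containing only symbols of arity at most one is
quasi-monadic.
\item The class is closed under the connectives and the quantifiers.
\item Let $H$ be a Boolean combination of flat atoms over $\bar x$ and of
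formulas $G(s)$, where $s$ is a flat term over $\bar x$ and $G(x)$ is
quasi-monadic with no free variable other than $x$. We call $H$ a \emph{matrix}
over $\bar x$. If $t$ is a flat term over $\bar x$, the variable $z$ is not in
$\bar x$, and $k\geq 1$, then the \emph{link}
\[
\exists^{\ge k}\bar x\,(z=t\land H)
\]
is quasi-monadic. It says that at least $k$ tuples $\bar x$ satisfy
$z=t\land H$.
\end{itemize}
A link abbreviates a first-order formula. We write $\exists$ for
$\exists^{\ge1}$. For a matrix $H$, the sentence $\forall\bar x\,H$ can be
written as the quasi-monadic sentence
$\lnot\exists z\,\exists\bar x\,(z=x_1\land\lnot H)$. In a monadic language every
formula is quasi-monadic.

Next we define our class of programs. The \emph{argument set} of an atom
$p(t_1,\dots,t_n)$ or a term $f(t_1,\dots,t_n)$, $n\ge1$, is
$\{t_1,\dots,t_n\}$. To a clause or query we associate an undirected bipartite
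graph. Its vertices are the terms that occur in it, including subterms, and the
argument sets of its atoms and terms. An argument set $S$ is joined to each term
in $S$ and to each term whose argument set is $S$. The clause or query is
\emph{tree-like} if this graph is a forest. A program is tree-like if each of
its clauses is. Monadic clauses and queries are tree-like, and so are
\[
\begin{array}{l}
\mathit{win}(x)\gets \mathit{move}(x,y),\ \lnot\mathit{win}(y),\\
r(x,y)\gets\lnot r(y,x),\ p(f(y,x)),\\
p(f(x,g(y)))\gets r(x,z),\ \lnot p(f(y,y)).
\end{array}
\]
The clause $r(g(x),y)\gets r(x,y)$ is not tree-like.

Our lower bounds use dominoes. A \emph{domino system} is a finite set $D$ with
relations $D_h,D_v\subseteq D^2$. A \emph{tiling} of $\mathbb N^2$ or of
$(\mathbb Z/N)^2$ is a map to $D$ that sends horizontal neighbours into $D_h$ and
vertical neighbours into $D_v$. It has \emph{initial condition}
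$d_0\dots d_{k-1}$ if it sends $(i,0)$ to $d_i$ for $i<k$. Put $\exp_0(m)=m$ and
$\exp_{j+1}(m)=2^{\exp_j(m)}$.

\begin{theorem}[see \cite{berger} and {\cite[Theorem 6.1.2]{bgg}}]\label{domino}
It is undecidable whether a domino system tiles $\mathbb N^2$. For each problem
in $j$-NEXPTIME, $j\geq1$, there are a domino system and a polynomial time map
with the following property. The map sends an instance to an initial condition of
some length $k$ and a number $m\ge k$ in unary. For every $N\ge\exp_j(m)$, the
instance is positive if and only if $(\mathbb Z/N)^2$ has a tiling with this
initial condition.
\end{theorem}

\section{Models of Clark's Equational Theory in Monadic Languages}

In this section $\cL$ is monadic, with unary function symbols $f_1,\dots,f_n$. In
a model of $\CET$ each element has at most one incoming edge and there are no
directed cycles. So the graph is a forest even when directions are ignored.

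The \emph{letters} $f_i$ and $f_i^{-1}$ act on a model as partial injections.
Words in these letters act too, the rightmost letter first. A word is
\emph{reduced} if no letter stands next to its inverse. The \emph{atomic type} of
an element lists the predicate symbols that hold of it and the constants that
name it. The \emph{$\rho$-view} of $a$ sends each reduced word $u$ of length at
most $\rho$ to the atomic type of $u(a)$, or to $\bot$ if $u(a)$ is undefined.
Since the graph is a forest, each element within distance $\rho$ of $a$ is $u(a)$
for exactly one such word. Thus the view describes the ball of radius $\rho$
around $a$ up to isomorphism.

An \emph{abstract $\rho$-view} is any function from these words to atomic types
and $\bot$ whose value at the empty word $\varepsilon$ is not $\bot$.

\begin{proposition}\label{views}
Assign an abstract $\rho$-view $v_a$ to each element $a$ of a model of $\CET$.
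These are the actual views if and only if, for every $a$, the value
$v_a(\varepsilon)$ is the atomic type of $a$ and
\[
v_a(ud)=\begin{cases}v_{d(a)}(u)&\text{if $d(a)$ is defined,}\\
\bot&\text{otherwise}\end{cases}
\]
for every reduced word $ud$ of length at most $\rho$, where $d$ is a letter.
\end{proposition}

\begin{proof}
The actual views satisfy these equations, and the equations determine all values
by induction on the length of the word.
\end{proof}

The next proposition is an effective form of Hanf's argument \cite{hanf}.

\begin{proposition}\label{hanf}
Let $F$ be a sentence of $\cL$, and let $\ell$ be the total size of $\cL$ and
$F$. One can compute $\rho\ge1$ and $K\ge2$ such that the truth of $F$ in a model
of $\CET$ depends only on the numbers $\min(K,y_v)$, where $y_v$ is the number of
elements with $\rho$-view $v$. The number of abstract $\rho$-views, the number
$K$, and the time needed to compute the truth value from these numbers are at
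most $\exp_3(O(\ell))$. For $n\le1$ they are at most $\exp_2(O(\ell))$.
\end{proposition}

\begin{proof}
Rewrite $F$ as a sentence with $O(\ell)$ symbols whose atoms have the forms
$x=y$, $y=f_i(x)$, $x=c$ and $p(x)$, and regard these as relations. Let
$\kappa\geq1$ be the number of its quantifiers. Put $\rho_j=(3^j-1)/2$, so that
$\rho_{j+1}=3\rho_j+1$, and let $\rho=\rho_\kappa$. Let $W$ be the number of
reduced words of length at most $\rho$, let $V$ be the number of abstract
$\rho$-views, and put $K=\kappa W+1$. Write $B_j(\bar a)$ for the relational
structure on the elements within distance $\rho_j$ of $\bar a$, with $\bar a$
distinguished.

We evaluate a subformula $G(\bar a)$ of quantifier rank at most $j$ recursively,
given the isomorphism type of $B_j(\bar a)$. Atoms and connectives are immediate.
Consider $\exists y\,G(\bar a,y)$ with $G$ of rank at most $j$, given
$B_{j+1}(\bar a)$. Call $b$ \emph{near} if it is within distance $2\rho_j+1$ of
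$\bar a$. There are at most $\kappa W<K$ near elements. For each of them
$B_j(\bar ab)$ can be read off from $B_{j+1}(\bar a)$.

For any other $b$, the structure $B_j(\bar ab)$ is the disjoint union of
$B_j(\bar a)$ and $B_j(b)$, so it is determined by the $\rho_j$-view of $b$. Such
a $b$ with a prescribed $\rho_j$-view exists if and only if the number of all
elements with this view exceeds the number of near ones. The latter number is
less than $K$, so the numbers $\min(K,y_v)$ suffice to decide this.

The recursion has depth $O(\ell)$ and branching at most $V+K$, so it takes time
$(V+K+\ell)^{O(\ell)}$. Finally, $\rho=2^{O(\ell)}$ and $V\le(2^\ell+1)^W$. In
general $W\le(2n+1)^\rho$, and $W\le2\rho+1$ for $n\le1$.
\end{proof}

It remains to find which numbers $y_v$ can occur. Let $C$ be a finite set of
colours, $R\subseteq C$ and $\Delta\subseteq C\times(C\setminus R)^n$. We write
$\delta\in\Delta$ as $(\delta_0,\dots,\delta_n)$. A \emph{realisation} is a finite
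or countable model of $\CET$ in the language $f_1,\dots,f_n$, with a colouring
such that the roots are exactly the elements with colours in $R$ and the colours
of $(a,f_1(a),\dots,f_n(a))$ form a tuple in $\Delta$ for every $a$. The following
criterion adapts the description of Parikh images by flow equations and
connectivity, see \cite{vss}.

\begin{proposition}\label{flow}
Let $y_c\in\mathbb N\cup\{\infty\}$, $c\in C$, be not all zero. There is a
realisation with $y_c$ elements of each colour $c$ if and only if there are
$x_\delta\in\mathbb N\cup\{\infty\}$, $\delta\in\Delta$, such that:
\begin{enumerate}
\item[(i)] $y_c=\sum_{\delta:\,\delta_0=c}x_\delta$ for all $c$;
\item[(ii)] $y_c=\sum_{i=1}^n\sum_{\delta:\,\delta_i=c}x_\delta$ for $c\notin R$;
\item[(iii)] in the graph on $C$ with the edges $\delta_0\to\delta_i$ for
$x_\delta>0$ and $i\geq1$, every colour $c$ with $y_c>0$ is reachable from a
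\emph{source}, that is, from a colour $c'$ with $c'\in R$ or $y_{c'}=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given a realisation, let $x_\delta$ count the elements whose tuple is $\delta$.
Then (i) and (ii) hold. Going backwards from any element we either reach a root
or meet infinitely many elements, and so a colour that occurs infinitely often.
This gives (iii).

Conversely, take $y_c$ elements of each colour $c$. By (i) we can assign each
tuple $\delta$ to $x_\delta$ elements of colour $\delta_0$. An element with tuple
$\delta$ owns $n$ \emph{slots}, of colours $\delta_1,\dots,\delta_n$. We have to
match the slots with the elements whose colours are outside $R$, preserving
colours; then $f_i(a)$ will be the element in the $i$-th slot of $a$. Call the
owner of a slot the \emph{parent} of the element in it. The only further
requirement is that the parent map has no cycle.

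First match the elements and slots of the colours $c\notin R$ with $y_c$ finite.
This is possible by (ii). Choose a matching with the fewest cycles. Subject to
that, minimise the least distance from the sources to a colour that occurs on a
cycle. Suppose that there is a cycle, and let $a$ be an element on a cycle whose
colour $c$ attains this distance. The colour $c$ is not a source. By (iii), some
element $a'$ whose colour is closer to the sources owns a slot of colour $c$. Let
$b$ be the element in that slot. Then $a'$ is on no cycle, and hence neither is
$b$.

Exchange the slots of $a$ and $b$. This destroys the cycle through $a$ and keeps
the others. A new cycle must contain $a$ or $b$. From $b$ the parent map now leads
along the old cycle to $a$, and from $a$ it leads to $a'$. So there is at most one
new cycle, and it contains $a'$. This contradicts the choice of the matching.

Now treat the remaining elements and slots one at a time, in a sequence of order
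type at most $\omega$. Their colours have infinitely many elements and infinitely
many slots. At each stage only finitely many elements have been used as a child
or a parent. Put an unmatched element into a slot whose owner is another, unused,
element. Fill an unmatched slot with an unused element other than its owner.
Neither step creates a cycle.
\end{proof}

\section{Models of Clark's Equational Theory in Arbitrary Languages}

In this section we fix an arbitrary language $\cL$, a finite set $C$ of colours, a
threshold $K\ge2$, and a width $w\ge2$ that is at least as large as all arities
in $\cL$.

We cut models into finite pieces. A \emph{cell} consists of:
\begin{itemize}
\item a set $S$ of at most $w$ \emph{arguments};
\item an \emph{output} $f(\bar a)$ for each function symbol $f$ and each tuple
$\bar a$ of its arity whose set of entries is exactly $S$, the outputs being
pairwise distinct and outside $S$;
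\item a truth value for each $p(\bar a)$ such that the set of entries of $\bar a$
is exactly $S$;
\item a colour for each \emph{member}, that is, for each argument and output.
\end{itemize}
We say that this is a cell \emph{on} $S$ and that it \emph{contains} its members.
It has an edge from each argument to each output. The outputs of a cell on the
empty set are the constants.

A \emph{fragment} is a coloured set together with a family of cells whose members
are taken from it, such that no two cells are on the same set, no element is an
output of two cells, and the edges form no directed cycle. A coloured model of
$\CET$ is the same thing as a nonempty fragment with a cell on every set of at
most $w$ elements.

The \emph{role} of a member $a$ in a cell $e$ is the isomorphism type of $(e,a)$.
There are finitely many roles. The \emph{profile} of $a$ in a family of cells
records the colour of $a$ and, for each role, the number of cells in which $a$ has
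this role, truncated at $K$. A role is \emph{saturated} in a profile if the
recorded number is $K$. The \emph{census} of a coloured model records the number
of elements with each profile, again truncated at $K$.

Our aim is a finite certificate for the existence of a model with a given census.
It will consist of the following data.
\begin{itemize}
\item A finite fragment $\cB$. Each element $a$ has a \emph{label}, made of a
\emph{declared profile} $\pi(a)$ with the colour of $a$ and a \emph{rank}
$\rk(a)\in\mathbb N$. A role is called saturated for $a$ if it is saturated in
$\pi(a)$.
\item A nonempty set $A$ of elements, the \emph{core}, and a set of \emph{core
cells} of $\cB$ whose members all lie in $A$.
\item A set $E\subseteq A$ of \emph{fixed} elements.
\item A set $T$ of elements outside $E$, the \emph{templates}. It may meet $A$.
\item For each $a\in A\cup T$, a set $\St(a)$ of cells of $\cB$ containing $a$,
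the \emph{star} of $a$.
\end{itemize}

A cell is \emph{wide} if at least two of its arguments are outside $E$. Write
$e\approx e'$ if there is an isomorphism between these cells that preserves
labels, fixes the members in $E$, and sends no other member into $E$. Write
$(e,b)\approx(e',b')$ if some such isomorphism sends $b$ to $b'$. A cell $e$ is
\emph{copyable} if it has an argument outside $E$ and each member $b$ satisfies
one of the following.
\begin{enumerate}
\item[(a)] $b\in E$, and $b$ is an argument whose role is saturated for $b$.
\item[(b)] $(e,b)\approx(e',g)$ for some template $g$ and some $e'\in\St(g)$.
\item[(c)] $b\notin E$, the cell $e$ is wide, $b$ is an argument whose role is
saturated for $b$, and some template $g$ has $\pi(g)=\pi(b)$ and
$\rk(g)\le\rk(b)$.
\end{enumerate}
The data form a \emph{certificate} if the following conditions hold.
\begin{enumerate}
\item[(C1)] If $a\to b$ is an edge of $\cB$, then $\rk(a)\le\rk(b)$. The
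inequality is strict if $a\in E$.
\item[(C2)] There is a core cell on every subset of $E$ with at most $w$
elements.
\item[(C3)] For $a\in A\cup T$, the profile of $a$ in $\St(a)$ is $\pi(a)$. The
star $\St(a)$ includes all core cells containing $a$, and no other cells unless
$a\in T$. If $a\notin E$, then $\St(a)$ has a cell on $S\cup\{a\}$ for every
$S\subseteq E$ with $|S|<w$, and $\pi(a)$ is the declared profile of a template.
\item[(C4)] Every cell in the star of a template is copyable.
\item[(C5)] Let $S\subseteq E$, and let $\pi_1,\dots,\pi_j$ be declared profiles
of templates, not necessarily distinct, with $j\ge2$ and $|S|+j\le w$. Then there
are distinct $b_1,\dots,b_j\notin E$ with $\pi(b_i)=\pi_i$ and a copyable cell of
$\cB$ on $S\cup\{b_1,\dots,b_j\}$ in which every argument has a saturated role.
\end{enumerate}
These conditions can be checked effectively. The \emph{census of the certificate}
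assigns $K$ to the declared profiles of templates. To any other profile it
assigns the number of elements of $E$ with that declared profile, truncated at
$K$.

\begin{proposition}\label{sound}
The census of a certificate is the census of a coloured model of $\CET$.
\end{proposition}

\begin{proof}
We build the model in stages. Each element $a$ will have an \emph{original}
$o(a)\in A\cup T$, whose colour and label it inherits. Some cells of $\St(o(a))$
will be \emph{pending} for $a$. We start with $A$ and the core cells. For $a\in A$
we put $o(a)=a$, and the pending cells are those of $\St(a)$ that are not core
cells. There are three kinds of step.
\begin{enumerate}
\item Add a new element whose original is a template $g$, with all of $\St(g)$
pending.
\item Take a cell $e$ pending for an element $a$. Then $o(a)$ is a template, so
$e$ is copyable. Add a copy of $e$ in which $o(a)$ is replaced by $a$, the members
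in $E$ are kept, and all other members are replaced by new elements. The cell $e$
is no longer pending for $a$.
\item Take a set $S$ of at most $w$ elements, at least two of them outside $E$, on
which there is no cell yet. Apply (C5) to $S\cap E$ and the declared profiles of
the elements of $S\setminus E$, obtaining a cell $e$. Add a copy of $e$ on $S$,
matching the arguments accordingly and replacing the outputs by new elements.
\end{enumerate}
In steps 2 and 3, a new element replaces a member $b$ of $e$ that satisfies (b) or
(c). Its original is the template $g$ given by that condition. Its pending cells
are $\St(g)\setminus\{e'\}$ in case (b), and all of $\St(g)$ in case (c).

The following invariant holds at the start, by (C3), and each step preserves it.
\begin{quote}
The cells containing an element $a$ are of two sorts. The \emph{regular} ones
correspond bijectively to the cells of $\St(o(a))$ that are not pending for $a$,
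and $a$ has the same role as $o(a)$ in corresponding cells. In the \emph{extra}
ones, $a$ is an argument with a saturated role. If $a\notin E$, then the extra
cells are wide, and for $S\subseteq E$ a regular cell is on $S\cup\{a\}$ exactly
when the corresponding cell is on $S\cup\{o(a)\}$.
\end{quote}
Indeed, an added cell is regular for the element $a$ of step 2 and for new
elements in case (b). It is extra for its members in $E$, for new elements in case
(c), and for the arguments in step 3.

We check that every stage is a fragment. No element $a$ is an output of two cells,
because both would be regular and $o(a)$ is an output of at most one cell of
$\cB$. Next, a second cell on the same set could only come from a step 2 without
new arguments. Then $e$ is on $S\cup\{o(a)\}$ for some $S\subseteq E$, and its copy
is on $S\cup\{a\}$. An earlier cell on $S\cup\{a\}$ is not wide, so it is regular
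for $a$. It must correspond to $e$, the only cell of $\cB$ on $S\cup\{o(a)\}$. This
is impossible, since $e$ was pending.

It remains to exclude cycles. Call an element \emph{high} if it was created as an
output in step 2 or 3. Call an added edge \emph{forward} if it leads to an output
created in the same step. Any other added edge is \emph{backward}. Backward edges
arise only in step 2 when $a$ is an output. They lead to $a$, either from $E$ or
from an element created as an argument in that step.

Hence every edge leaving a high element is forward, and leads to a high element
created later. So no cycle meets a high element, and a cycle can use only core
edges and backward edges. A backward edge $b'\to a$ is a copy of an edge
$b\to o(a)$ of $\cB$, and
\[
\rk(b')\le\rk(b)\le\rk(o(a))=\rk(a).
\]
By (C1) the rank therefore never decreases along the cycle, and it increases on
leaving an element of $E$. So the cycle avoids $E$. But a backward edge that does
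not start in $E$ leads to a strictly older element, and a core edge joins two
elements present from the start. Thus the cycle consists of core edges, which is
impossible in the fragment $\cB$.

Schedule the steps so that step 1 is applied infinitely often to each template,
every pending cell is eventually copied, and every set as in step 3 eventually has
a cell. The union of the stages is a fragment. It has cells on subsets of $E$ by
(C2), on sets with one element outside $E$ by (C3) and the invariant, and on all
other sets of size at most $w$ by step 3. So it is a coloured model of $\CET$.

Extra cells do not change truncated counts, so the profile of each element is its
declared profile. The declared profiles of templates occur infinitely often, and
all other profiles occur only in $E$. Hence the census is as required.
\end{proof}

For the converse we need to choose $E$ so that any other element can be replaced
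by one with the same profile and no greater rank.

\begin{proposition}\label{complete}
The census of a coloured model $\cM$ of $\CET$ is the census of a certificate.
\end{proposition}

\begin{proof}
Let $\pi(a)$ be the profile of $a$ in $\cM$. Extend the edges of $\cM$ to a strict
linear order $<$, and adjoin a greatest point $\infty$. For $c\in M\cup\{\infty\}$
let $I(c)$ be the set of profiles shared by infinitely many elements $b\le c$, and
put
\[
\Low(c)=\{b\in M: b\le c,\ \pi(b)\notin I(c)\}.
\]
This set is finite. Define $E_0=\{\infty\}$ and
$E_{j+1}=E_j\cup\bigcup_{c\in E_j}\Low(c)$.

This sequence of finite sets stabilises. Otherwise there would be arbitrarily long
chains $c_0=\infty,c_1,c_2,\dots$ with $c_{j+1}\in\Low(c_j)$ and
$c_{j+1}\in E_{j+1}\setminus E_j$. Along such a chain
$I(c_{j+1})\subseteq I(c_j)$. If equality holds, then
$\Low(c_{j+1})\subseteq\Low(c_j)\subseteq E_{j+1}$, and the chain ends at
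$c_{j+1}$. So the length is bounded in terms of the number of profiles.

Let $E$ be the final set without $\infty$, and let $\rk(a)$ be the number of
$c\in E$ with $c<a$. This labels all of $\cM$, and (C1) holds. Moreover:
\begin{quote}
($*$) If $b\notin E$, then infinitely many elements have profile $\pi(b)$ and rank
at most $\rk(b)$.
\end{quote}
To see this, let $c$ be the least point of $E\cup\{\infty\}$ above $b$. Since
$\Low(c)\subseteq E$, we have $\pi(b)\in I(c)$. All elements below $c$ have rank at
most $\rk(b)$.

The relation $\approx$ has finitely many classes, both on cells of $\cM$ and on
pairs $(e,b)$. Call a cell \emph{rare} if its class is finite. Call an element
\emph{generic} if it is outside $E$ and is not contained in a rare cell. Only
finitely many elements are not generic.

Call a set of cells containing $a$ \emph{sufficient} for $a$ if the profile of $a$
in it is $\pi(a)$ and, when $a\notin E$, it includes the cells on $S\cup\{a\}$ for
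all $S\subseteq E$ with $|S|<w$. Every element has a finite sufficient set. Adding
further cells of $\cM$ that contain $a$ keeps it sufficient.

As core cells take the cells on subsets of $E$, together with a finite sufficient
set for each element that is not generic. Let $A$ be a nonempty finite set
containing all members of core cells and all elements that are not generic. From
each $\approx$-class that contains a pair $(e,g)$ with $g$ generic, select one such
pair. The templates are the selected elements $g$ and the generic elements of $A$.
Every element is contained in a cell, so every label of a generic element is the
label of a template.

For a template $g$, let $\St(g)$ be a finite sufficient set that includes the core
cells containing $g$ and the cells selected with $g$. For $a\in A\setminus T$, let
$\St(a)$ consist of the core cells containing $a$. Then (C2) and (C3) hold, the
last part of (C3) by ($*$).

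We claim that a cell $e$ that is not rare is copyable. It has an argument outside
$E$, since otherwise all cells in its class would be on the same set. Let $b$ be a
member of $e$. The class of $(e,b)$ contains infinitely many pairs $(e',z)$.
Consider two cases.
\begin{itemize}
\item Infinitely many elements $z$ occur in these pairs. Then one of them is
generic, and the pair selected from this class gives (b).
\item Some $z$ occurs with infinitely many cells $e'$. Then $z$ is an argument of
these cells, and its role is saturated in $\pi(z)=\pi(b)$. If $b\in E$, this is
(a). If $b\notin E$, then $e$ is wide, since otherwise all these cells would be on
the same set. By ($*$) there is a generic element, and hence a template, with
profile $\pi(b)$ and rank at most $\rk(b)$. This gives (c).
\end{itemize}
A cell containing a generic element is not rare, so (C4) follows.

For (C5), fix $S$ and $\pi_1,\dots,\pi_j$. By ($*$), for every $N$ there are
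disjoint sets $X_1,\dots,X_j$, where $X_i$ consists of $N$ generic elements with
profile $\pi_i$. There are $N^j$ cells on the sets $S\cup\{b_1,\dots,b_j\}$ with
$b_i\in X_i$, and all are copyable. If there are $\lambda$ roles, each element has
an unsaturated role in at most $K\lambda$ cells. So at most $(jN+|S|)K\lambda$ of
these cells have an argument with an unsaturated role. Since $j\ge2$, for large $N$
one of them is as required.

Let $\cB$ consist of the finitely many cells chosen above, their members, and
$A\cup T$. We have obtained a certificate. By ($*$), the profiles of templates
occur infinitely often in $\cM$, and the other profiles occur only in $E$. So the
two censuses agree.
\end{proof}

\section{Decidability for Tree-Like Programs and Queries}

We first show that, for a suitable colouring, the census of a model guarantees a
quasi-monadic sentence true in it.

\begin{proposition}\label{local}
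Given $\cL$ and a quasi-monadic sentence $F$, one can compute an extension $\cL'$
of $\cL$ by unary predicate symbols, a sentence $F'$ of $\cL'$, and $C,K,w$ as in
Section 4, with the following properties. The set $\{F\}\cup\CET$ is satisfiable
if and only if $\{F'\}\cup\CET$ is. Every model of $\{F'\}\cup\CET$ has a colouring
such that all coloured models of $\CET$ with the same census satisfy $F'$.
\end{proposition}

\begin{proof}
Working from the inside out, replace each formula $G(x)$ used in a matrix, and
each link, by an atom with a new unary predicate symbol. Add the equivalences that
define the new symbols. This gives a sentence
\[
F'=F_0\land\bigwedge_j\forall z\,(p_j(z)\liff\Lambda_j(z)),
\]
where $F_0$ uses only symbols of arity at most one, and each $\Lambda_j$ is a link
in whose matrix all formulas $G(x)$ have the form $q(x)$. Clearly $F'$ implies $F$,
and every model of $F$ expands to a model of $F'$.

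Apply Proposition~\ref{hanf} to $F_0$ and the monadic part of $\cL'$, obtaining
$\rho$ and $K$. Increase $K$ so that it is at least every number $k$ in the links.
Let $w\ge2$ bound the arities and the lengths of the tuples quantified in the
links. Let $C$ be the set of abstract $\rho$-views.

Let $\cM$ be a model of $\{F'\}\cup\CET$. Colour each element by its $\rho$-view in
the monadic reduct of $\cM$. Let $\cN$ be a coloured model of $\CET$ with the same
census. Each $a\in N$ has the same profile as some $a'\in M$.

In particular the cells on $\{a\}$ and $\{a'\}$ are isomorphic. So $a$ and $a'$
satisfy the same unary predicates, and $f(a)$ and $f(a')$ have the same colour for
each unary $f$. Also $a$ is an output if and only if $a'$ is, and then they have the
same role as outputs. So they are named by the same constants, and $f^{-1}(a)$ and
$f^{-1}(a')$ are both undefined or have the same colour. By
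Proposition~\ref{views}, the colours in $\cN$ are the actual views. The census
determines the number of elements of each colour up to $K$. Hence
$\cN\models F_0$ by Proposition~\ref{hanf}.

Now consider a link $\Lambda_j(z)=\exists^{\ge k}\bar x\,(z=t\land H)$. If a tuple
with set of entries $S$ is counted for $z=a$, then $a$ is a member of the cell on
$S$. The values of the flat terms and flat atoms at this tuple are given by that
cell. The unary predicates on its members are given by their colours, in the same
way in $\cM$ and $\cN$. So the number of counted tuples with set of entries $S$
depends only on the role of $a$ in the cell. Since $k\le K$, the truth of
$\Lambda_j(a)$ depends only on the profile of $a$. Therefore
$p_j(a)\liff\Lambda_j(a)$ holds in $\cN$, because it holds of $a'$ in $\cM$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Given an arbitrary finite language $\cL$ and a quasi-monadic sentence $F$ of
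$\cL$, it is decidable whether $\{F\}\cup\CET$ has a model.
\end{theorem}

\begin{proof}
Compute $\cL',F',C,K,w$ as in Proposition~\ref{local}, and add a unary predicate
symbol for each colour. Roles are isomorphism types of finite objects, and all
counts are truncated at $K$. So for each census $\chi$ we can write a first-order
sentence $\sigma_\chi$ which says, in a model of $\CET$, that the new predicates
form a colouring with census $\chi$.

Run two searches in parallel. The first looks for a proof of a contradiction from
$\{F\}\cup\CET$. The second looks for a certificate, with some census $\chi$,
together with a proof of $F'$ from $\{\sigma_\chi\}\cup\CET$.

By the completeness theorem, the first search succeeds exactly when
$\{F\}\cup\CET$ is unsatisfiable. If the second succeeds, then
$\{\sigma_\chi\}\cup\CET$ has a model by Proposition~\ref{sound}, and this model
satisfies $F'$. Conversely, suppose that $\{F'\}\cup\CET$ has a model. Colour it as
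in Proposition~\ref{local}, and let $\chi$ be its census. Then
$\{\sigma_\chi\}\cup\CET\models F'$, and $\chi$ is the census of a certificate by
Proposition~\ref{complete}. So the second search succeeds. Thus exactly one search
terminates, and it gives the answer.
\end{proof}

For monadic $\cL$ this is the main theorem of \cite{hay}. To apply it to programs
we need a translation.

\begin{proposition}\label{translate}
A tree-like query, and the definition of a predicate symbol in a tree-like
program, can be effectively transformed into equivalent quasi-monadic sentences.
\end{proposition}

\begin{proof}
Consider the forest of a clause or query. For an argument set
$S=\{s_1,\dots,s_m\}$ take variables $\bar x=x_1,\dots,x_m$. To each neighbour $u$
of $S$ associate a flat term $u^S$ over $\bar x$. It is $x_i$ if $u=s_i$, and it is
$f(x_{i_1},\dots,x_{i_n})$ if $u=f(s_{i_1},\dots,s_{i_n})$ has argument set $S$.
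Similarly, a literal $L$ with argument set $S$ gives a flat literal $L^S$.

Choose a top vertex in each component. In the component containing the argument
set of the head, if there is a head, choose that set. In the others choose a term.
Define formulas from the leaves upwards. For an argument set $S$, let $H_S$ be the
conjunction of the $L^S$, for the literals $L$ of the body or query with argument
set $S$, and of the $G_u(u^S)$, for the children $u$ of $S$. For a term $t$, let
$G_t(z)$ be the conjunction of the links
\[
\exists\bar x\,(z=t^S\land H_S)
\]
for the children $S$ of $t$, together with $z=t$ if $t$ is a constant.

Different subtrees share no vertices. So by induction $G_t(z)$ says that the terms
in the subtree of $t$ can be given values, with $z$ as the value of $t$, so that the
constants are correct and the function applications and literals at all argument
sets in the subtree are respected. Giving such values to all terms amounts to
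giving values to the variables that satisfy the literals. Hence a query is
equivalent to the conjunction of the sentences $\exists z\,G_t(z)$ over the top
vertices $t$.

For a clause with head $p(t_1,\dots,t_n)$, let $S=\{t_1,\dots,t_n\}$. Let $H$ be the
conjunction of $H_S$ and the sentences $\exists z\,G_t(z)$ for the other components.
Then $H$ is a matrix, and $\beta(\bar y)$ is equivalent to
$\exists\bar x\,(\bigwedge_i y_i=t_i^S\land H)$.

Split the definition of $p$ according to which of its arguments are equal. It
becomes a finite conjunction of sentences
\[
\forall\bar z\,\Bigl(\bigwedge_{i<j}z_i\neq z_j\to
\bigl(p(\bar y)\liff\bigvee\beta(\bar y)\bigr)\Bigr),
\]
in which $\bar y$ is a list of length $n$ covering $\bar z$. Assume that the $z_i$
have distinct values. If $t_i$ and $t_j$ are the same term while $y_i$ and $y_j$ are
different variables, then $\beta(\bar y)$ is false. Otherwise $t_i^S\mapsto y_i$ is a
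well-defined map from $\bar x$ onto $\bar z$, and $\beta(\bar y)$ is equivalent to
the result of applying it to $H$. Since the map is onto, this result is a matrix over
$\bar z$. So each displayed sentence is equivalent to the universal closure of a
matrix.
\end{proof}

\begin{corollary}\label{interpreter}
Given a finite language, a tree-like program $P$ and a query $Q$, it is decidable
\begin{itemize}
\item whether $\comp(P)\models Q$, provided that $Q$ is tree-like or ground;
\item whether $\comp(P)\models\lnot Q$, with no restriction on $Q$.
\end{itemize}
\end{corollary}

\begin{proof}
For tree-like $Q$ apply Proposition~\ref{translate} and Theorem~\ref{main}. For
arbitrary $Q$, introduce a new unary predicate symbol $N_x$ for each variable $x$ of
$Q$. These symbols are not subject to completion. Put $N_c(z):=(z=c)$ for a constant
$c$, and
\[
N_{f(t_1,\dots,t_n)}(z):=\exists\bar x\,\Bigl(z=f(\bar x)\land\bigwedge_i
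N_{t_i}(x_i)\Bigr).
\]
Let $Q^*$ say that each $N_x$ holds of exactly one element, and that
$\forall\bar x\,(\bigwedge_iN_{t_i}(x_i)\to\pm p(\bar x))$ for each literal
$\pm p(t_1,\dots,t_n)$ of $Q$. Then $Q^*$ is quasi-monadic, it implies $Q$, and every
model of $Q$ expands to a model of $Q^*$. So $\comp(P)\models\lnot Q$ if and only if
$\comp(P)\cup\{Q^*\}$ is unsatisfiable. If $Q$ is ground, then $Q^*$ is equivalent to
$Q$, so we can also test $\comp(P)\cup\{\lnot Q\}$.
\end{proof}

The restriction on $Q$ in the first question cannot be dropped. It also matters that
all models of $\CET$ are admitted in Theorem~\ref{main}.

\begin{proposition}\label{limits}
The following problems are undecidable:
\begin{enumerate}
\item[(i)] whether $\comp(P)\models Q_0$ for a tree-like program $P$ without function
symbols, where $Q_0$ is $\exists(h(x,y)\land v(x,z)\land v(y,u)\land\lnot h(z,u))$;
\item[(ii)] whether a quasi-monadic sentence has a Herbrand model.
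\end{enumerate}
\end{proposition}

\begin{proof}
(i) Given a domino system, take a unary predicate symbol for each $d\in D$. The
clauses $h(x,y)\gets h(x,y)$, $v(x,y)\gets v(x,y)$ and $d(x)\gets d(x)$ leave these
predicates unconstrained. Add $h'(x)\gets h(x,y)$ and $v'(x)\gets v(x,y)$. Finally add
the clause $q(x)\gets B,\lnot q(x)$ for each of the following bodies $B$: the literal
$\lnot h'(x)$; the literal $\lnot v'(x)$; the conjunction of all $\lnot d(x)$; the
conjunction $h(x,y),d(x),d'(y)$ for $(d,d')\notin D_h$; and the conjunction
$v(x,y),d(x),d'(y)$ for $(d,d')\notin D_v$. The definition of $q$ says that $q$ is
empty and that none of these bodies holds anywhere.

A tiling of $\mathbb N^2$ gives a model of $\comp(P)\cup\{\lnot Q_0\}$. Conversely, in
such a model choose an infinite $h$-path, and an infinite $v$-path from each of its
points. By $\lnot Q_0$ every row of the resulting array is an $h$-path. Choosing for
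each element a $d$ that holds of it gives a tiling. Now apply Theorem~\ref{domino}.

(ii) It is undecidable whether a system of equations of the forms $i=1$, $i+j=k$ and
$ij=k$ in unknowns $i,j,k,\dots$ has a solution in $\mathbb N$ \cite{mat}. Take a
constant $0$, a unary $s$ and a binary $f$. In a Herbrand model the sentence
$\forall x\,(q(x)\liff x=0\lor\exists y\,(x=s(y)\land q(y)))$ makes $q$ the set of
numerals. For each unknown $i$, say that $p_i$ is a proper subset of $q$ closed under
predecessors. Then $p_i$ is an arbitrary finite initial segment of the numerals.

Quasi-monadic formulas define the sets $\{0\}$,
$\{s(x):x\in p_i\}\cup\{f(x,x):x\in p_j\}$ and $\{f(x,y):x\in p_i,\ y\in p_j\}$, whose
sizes are $1$, $|p_i|+|p_j|$ and $|p_i||p_j|$. Using the links
$\exists^{\ge m}x_1x_2\,(z=x_l\land r(x_1,x_2))$ with $m,l\in\{1,2\}$, we can say that
a new binary predicate $r$ is a bijection between two definable sets. So every
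equation can be expressed.
\end{proof}

\section{Complexity for Monadic Sentences, Programs and Queries}

We return to monadic languages, with $n$ unary function symbols. Hardness always
refers to polynomial time many-one reductions.

\begin{proposition}\label{upper}
Given a monadic language and a sentence $F$, of total size $\ell$, satisfiability of
$\{F\}\cup\CET$ can be decided in nondeterministic time $\exp_3(O(\ell))$. For
$n\le1$ nondeterministic time $\exp_2(O(\ell))$ suffices.
\end{proposition}

\begin{proof}
Take $\rho$ and $K$ from Proposition~\ref{hanf}, and let $C$ be the set of abstract
$\rho$-views. Let $R$ consist of the views with value $\bot$ at all words ending in
an inverse letter. Let $\Delta$ consist of the tuples $(v,v_1,\dots,v_n)$ such that
\[
v(uf_i)=v_i(u),\qquad v_i(uf_i^{-1})=v(u),\qquad v_i(uf_j^{-1})=\bot\quad(j\ne i)
\]
whenever the word on the left is reduced and has length at most $\rho$. Note that
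$v_i\notin R$, since $v_i(f_i^{-1})=v(\varepsilon)\neq\bot$.

Call a realisation \emph{proper} if each constant is listed in $v(\varepsilon)$ for the
colour $v$ of exactly one element, and these elements are distinct roots. This depends
only on the numbers $\min(K,y_v)$. In a proper realisation, interpret the predicate
symbols and constants according to $v(\varepsilon)$. By Proposition~\ref{views}, the
structures obtained are exactly the finite or countable models of $\CET$, coloured by
their views. By the L\"owenheim--Skolem theorem it suffices to consider these.

Guess the numbers $\min(K,y_v)$, not all zero. Check properness, and evaluate $F$ by
Proposition~\ref{hanf}. Then guess, for each $x_\delta$ and $y_v$ in
Proposition~\ref{flow}, whether it is zero, finite and positive, or infinite,
consistently with the first guess. Condition (iii) can now be checked. An equation
with an infinite term holds if and only if both sides have one.

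What remains is a system of linear equations and inequalities over $\mathbb N$, of size
polynomial in $|C|^{n+1}+K+\ell$. Solvability of such systems is in NP \cite{pap}.
Since $n\le\ell$, the bounds follow from Proposition~\ref{hanf}.
\end{proof}

\begin{proposition}\label{lower}
Fix a monadic language with at least one predicate symbol. Satisfiability modulo
$\CET$ is 2-NEXPTIME-hard if $n=1$ and 3-NEXPTIME-hard if $n\ge2$.
\end{proposition}

\begin{proof}
Take a domino system $D$, an initial condition $d_0\dots d_{k-1}$ and a number $m$ from
Theorem~\ref{domino}, with $j=2$ if $n=1$ and $j=3$ otherwise. Let $p$ be a predicate
symbol and $h=|D|+2$. Put $g_i(x):=f_i(f_1^{h-1}(x))$, where $i=1$ if $n=1$, and
$i\in\{1,2\}$ otherwise. Denote the $h$ formulas $p(f_1^l(x))$, $0\le l<h$, by $X(x)$,
$Y(x)$ and $T_d(x)$, $d\in D$. For any element $a$, the elements $f_1^l(u(a))$, with
$l<h$ and $u$ a word in the $g_i$, are pairwise distinct. So these formulas behave as
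independent predicates on the elements $u(a)$.

A \emph{position} is a word in the $g_i$ of length at most $2^m$. Let $B$ be the number
of positions and $N=2^B$. Then $N\ge\exp_j(m)$. We use the usual doubling construction,
see \cite{fr}. Let $\Same_0(x,y,x',y')$ be
\[
(y=x\land y'=x')\lor\bigvee_i(y=g_i(x)\land y'=g_i(x')),
\]
and let $\Same_{l+1}(x,y,x',y')$ be
\[
\exists z\,z'\,\forall\bar s\,\bigl((\bar s=(x,z,x',z')\lor\bar s=(z,y,z',y'))
\to\Same_l(\bar s)\bigr).
\]
The formula $\Same:=\Same_m$ has polynomial size. It says that $y=u(x)$ and $y'=u(x')$
for one and the same position $u$.

Put $\Reach(x,y):=\Same(x,y,x,y)$. Let $\Less(x,y,y')$ be the conjunction of
$\Reach(x,y)$, $\Reach(x,y')$ and
\[
\begin{split}
&(\Reach(y,y')\land y\neq y')\ \lor\\
&\qquad\exists z\,(\Reach(x,z)\land\Reach(g_1(z),y)\land\Reach(g_2(z),y')),
\end{split}
\]
omitting the second disjunct if $n=1$. Then $\Less(a,u(a),u'(a))$ holds for positions
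$u,u'$ exactly when $u$ precedes $u'$ lexicographically, the letters being read in the
order of application.

An element $a$ thus encodes a pair in $(\mathbb Z/N)^2$. The bits of the two
coordinates are the truth values of $X(u(a))$ and $Y(u(a))$, least significant first.
The first coordinates of $x$ and $x'$ are equal if and only if
\[
\forall y\,y'\,(\Same(x,y,x',y')\to(X(y)\liff X(y'))).
\]
The first coordinate of $x'$ is that of $x$ plus one if and only if
\[
\begin{split}
\forall y\,y'\,\bigl(&\Same(x,y,x',y')\to\\
&((X(y)\liff\lnot X(y'))\liff\forall z\,(\Less(x,z,y)\to X(z)))\bigr).
\end{split}
\]
The same formulas with $Y$ treat the second coordinate. So we can say that $x'$ is a
right neighbour, or an upper neighbour, of $x$.

A \emph{point} is a root that is not named by a constant; this is definable. Let $F$
say the following. Every point satisfies exactly one $T_d$, which we call its tile.
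Every point has a right neighbour and an upper neighbour among the points. The tiles of
any two neighbouring points respect $D_h$ or $D_v$, as appropriate. There are $k$
points, each a right neighbour of the previous one, with tiles $d_0,\dots,d_{k-1}$.

In a model of $\{F\}\cup\CET$, every pair is encoded by a point. Choose one point for
each pair, including the $k$ points just mentioned, which encode distinct pairs since
$k\le N$. After a translation of the torus, their tiles form a tiling with the given
initial condition. Conversely, given a tiling, take the term algebra with $N^2$ free
generators. Define $p$ so that each generator encodes its own pair and carries the tile
of this pair. This is a model of $\{F\}\cup\CET$.
\end{proof}

Together the two propositions give the complexity of the problem in the main theorem
of \cite{hay}. The case $n=0$ is classical monadic logic with equality, see
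\cite{bgg}.

\begin{theorem}\label{formulas}
For every finite monadic language with at least one predicate symbol, satisfiability
of sentences modulo $\CET$ is 2-NEXPTIME-complete if there is exactly one unary
function symbol, and 3-NEXPTIME-complete if there are at least two. The same bounds
hold when the language is part of the input.
\end{theorem}

Completions of programs are much simpler than arbitrary sentences, because each literal
contains at most one variable. We express them in a modal logic. Its formulas are built
from $\top$, predicate symbols and constants by Boolean connectives and the operators
$\langle d\rangle$, for a letter $d$, and $\Diamond$. A constant holds at the element it
names. The formula $\langle d\rangle\varphi$ holds at $a$ if $d(a)$ is defined and
$\varphi$ holds there. The formula $\Diamond\varphi$ holds at $a$ if $\varphi$ holds
somewhere in the model. The next proof is a variant of type elimination \cite{pratt}.

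\begin{proposition}\label{modal}
Given a monadic language and a modal formula $\Phi$, the question whether $\Phi$ holds
at some element of some model of $\CET$ is in EXPTIME. It is in PSPACE for $n=1$ and in
NP for $n=0$.
\end{proposition}

\begin{proof}
Let $\Sigma$ consist of the subformulas of $\Diamond\Phi$ and all constants. Guess a set
$\Gamma\subseteq\{\varphi:\Diamond\varphi\in\Sigma\}$ with $\Phi\in\Gamma$. It is meant
to consist of those formulas that hold somewhere. A \emph{type} is a set
$\tau\subseteq\Sigma$ that respects $\top$ and the Boolean connectives, and such that for
each $\Diamond\varphi\in\Sigma$ we have: $\Diamond\varphi\in\tau$ if and only if
$\varphi\in\Gamma$, and $\varphi\in\tau$ only if $\varphi\in\Gamma$. A \emph{root type}
contains no formula $\langle f_j^{-1}\rangle\varphi$. Write $\tau\to_i\tau'$ if:
\begin{itemize}
\item each $\langle f_i\rangle\varphi\in\Sigma$ is in $\tau$ exactly when
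$\varphi\in\tau'$;
\item each $\langle f_i^{-1}\rangle\varphi\in\Sigma$ is in $\tau'$ exactly when
$\varphi\in\tau$;
\item $\tau'$ contains no constant and no $\langle f_j^{-1}\rangle\varphi$ with
$j\neq i$.
\end{itemize}
For $\Theta\subseteq\Gamma$, let $\Tree(\tau,\Theta)$ mean that the full $n$-ary tree can
be labelled by types, with $\tau$ at the root and respecting the relations $\to_i$, so
that each formula of $\Theta$ occurs in some label. Call $\tau$ \emph{free} if it is a
root type without constants, or if there is an infinite sequence
$\cdots\to_{i_2}\tau_1\to_{i_1}\tau$ with $\Tree(\tau_l,\emptyset)$ for all $l$.

We claim that $\Phi$ is satisfiable if and only if for some $\Gamma$ the following hold.
\begin{itemize}
\item For each constant $c$ there are a root type $\tau_c$, containing $c$ and no other
constant, and a set $\Theta_c$ with $\Tree(\tau_c,\Theta_c)$.
\item For each $\varphi\in\Gamma\setminus\bigcup_c\Theta_c$ there is a free type $\tau$
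with $\Tree(\tau,\{\varphi\})$.
\end{itemize}
Given a model, use the actual types, and let $\Theta_c$ consist of the formulas of
$\Gamma$ that hold somewhere in the component of $c$. Any other $\varphi\in\Gamma$ holds
at an element $a$ of a component without a constant. For $\tau$ take the type of the root
of this component, or the type of $a$ if there is no root.

Conversely, take the disjoint union of the labelled trees. Where a type is free by virtue
of an infinite sequence, attach the corresponding infinite chain of predecessors. Give each
element of the chain its other subtrees from a tree witnessing $\Tree(\tau_l,\emptyset)$.
Interpret predicate symbols and constants according to the labels. This is a model of
$\CET$, and by induction a formula of $\Sigma$ holds at an element exactly when it is in
its label. The claim follows.

There are exponentially many types. Those with $\Tree(\tau,\emptyset)$ form the greatest
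set in which every type has a $\to_i$-successor for each $i$. The whole relation $\Tree$ is
the closure of these pairs $(\tau,\emptyset)$ under the following rule: if
$\tau\to_i\tau_i$ and $\Tree(\tau_i,\Theta_i)$ for all $i$, and
$\Theta\subseteq\Gamma\cap(\tau\cup\bigcup_i\Theta_i)$, then $\Tree(\tau,\Theta)$. This
follows by induction on the depth within which all formulas of $\Theta$ occur. Freeness is
then a question of reachability from a cycle. All of this takes exponential time, and the
guesses, which have polynomial size, can be enumerated.

If $n=1$, then $\Tree(\tau,\Theta)$ asks for a path from $\tau$ that collects $\Theta$ and
reaches a cycle. For such a $\tau$, the infinite sequence in the definition of freeness
exists exactly when $\tau$ is reachable from a cycle. These paths can be guessed one type
at a time, so Savitch's theorem gives PSPACE. If $n=0$, then $\Tree(\tau,\Theta)$ just says
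$\Theta\subseteq\tau$, which gives NP.
\end{proof}

\begin{theorem}\label{programs}
Given a finite monadic language with $n$ unary function symbols, a program $P$ and a query
$Q$, each of the questions whether $\comp(P)\models Q$ and whether
$\comp(P)\models\lnot Q$ is coNP-complete for $n=0$, PSPACE-complete for $n=1$, and
EXPTIME-complete for $n\ge2$.
\end{theorem}

\begin{proof}
For a word $u$ in the $f_i$, let $\langle u\rangle$ and $\langle u^{-1}\rangle$ be the
strings of operators that move along $u$ and along its inverse. Consider the body of a
clause, or a query. For a variable $x$, let $\varphi_x$ be the conjunction of the formulas
$\langle u\rangle{\pm p}$ over its literals $\pm p(u(x))$. Let $\psi$ be the conjunction of
the formulas $\Diamond\varphi_y$, for the variables $y$ not in the head, and the formulas
$\Diamond(c\land\langle u\rangle{\pm p})$, for the ground literals $\pm p(u(c))$.

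A query is expressed by $\psi$. The formula $\beta$ of a clause is expressed by
$\langle u^{-1}\rangle\varphi_x\land\psi$ if the head is $p(u(x))$, and by
$\langle u^{-1}\rangle c\land\psi$ if the head is $p(u(c))$. The universal quantifier of a
definition is expressed by $\lnot\Diamond\lnot$. So both questions reduce in polynomial
time to the complement of the problem in Proposition~\ref{modal}.

The lower bounds are standard simulations, compare \cite{cks,sv}. We show that it is hard
to decide whether $\comp(P)\models\mathit{acc}(c)$, for a constant $c$. This is the first
question for the query $\mathit{acc}(c)$ and the second for the query
$\lnot\mathit{acc}(c)$.

For $n=0$, take a propositional formula in disjunctive normal form. For each variable $p$
use the clause $p(c)\gets p(c)$. For each disjunct use a clause with head $\mathit{acc}(c)$
whose body is that disjunct. Then $\comp(P)\models\mathit{acc}(c)$ if and only if the
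formula is a tautology.

For $n\ge2$, recall that EXPTIME is alternating polynomial space \cite{cks}. Take a halting
alternating machine with polynomial space, in which each configuration has two successors,
a final configuration being its own successor. Write configurations as strings of fixed
length, with the state attached to the scanned letter. The $j$-th letter of the $i$-th
successor is a function $\gamma_i$ of the letters at $j-1$, $j$ and $j+1$. Take facts
$p_{j,a}(c)$ describing the initial configuration, and the clauses
\[
p_{j,\gamma_i(a,a',a'')}(f_i(x))\gets p_{j-1,a}(x),\ p_{j,a'}(x),\ p_{j+1,a''}(x),
\]
omitting the missing neighbour at the two ends. If the letter $a$ carries an accepting
state, add $\mathit{acc}(x)\gets p_{j,a}(x)$. If it carries an existential state, add
$\mathit{acc}(x)\gets p_{j,a}(x),\mathit{acc}(f_i(x))$ for $i=1,2$. If it carries a
universal state, add
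$\mathit{acc}(x)\gets p_{j,a}(x),\mathit{acc}(f_1(x)),\mathit{acc}(f_2(x))$.

The least Herbrand model of this definite program contains $\mathit{acc}(c)$ if and only if
the machine accepts. This model satisfies $\comp(P)$, and $\comp(P)\models P$, see
\cite{lloyd}. So acceptance is equivalent to $\comp(P)\models\mathit{acc}(c)$. For $n=1$,
the same construction with a deterministic machine gives PSPACE-hardness.
\end{proof}

\section{Conclusion}

Theorems~\ref{formulas} and~\ref{programs} answer the complexity question of \cite{hay}. In
particular, both questions about a monadic program and query can be decided in single
exponential time. Theorem~\ref{main} and Corollary~\ref{interpreter} show that decidability
survives in arbitrary languages under restrictions on how terms are linked.

The algorithm of Theorem~\ref{main} runs two unbounded searches, and we have proved no
complexity bound for it. A first step towards one would be to bound the number of fixed
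elements that a certificate needs. The complexity of the completion semantics for tree-like
programs and queries also remains open.

\end{document}
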